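\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}

\title{Minimax Learning by Directed Acyclic Graph\\ With Any Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many training examples are needed to learn a classifier that pays for each
sensor it reads. Wang, Trapeznikov and Saligrama showed that dynamic programming on a directed
acyclic graph (DAG) of sensor subsets is consistent when the architecture is fixed. We
determine the minimax rate of convergence to the Bayes cost, uniformly in the number $M$ of
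sensors, when the conditional distributions are H\"older smooth of any order $\beta$. The rate is
an explicit function of the costs and dimensions of the sensors. Our bounds match up to a constant
for fixed $M$, and up to a power of the logarithm of the rate for all $M$. They need no
density assumption and no hard budget. With $n$ examples, uniform consistency is possible if and
only if $\log M=o(n)$. For polynomially many sensors of dimension $d$ and equal cost, the rate is
$\exp(-2\sqrt{\lambda\beta(\log n)/d})$ up to logarithmic factors, where $\lambda$ is determined
by the cost. A single algorithm attains these bounds, adapts to the smoothness, is strongly
universally consistent, and builds only $M^{O(\sqrt{\log n})}$ nodes.
\end{abstract}

\section{Introduction}
When measurements are expensive, a classifier should buy them one at a time and stop once a
further reading is not worth its cost. Wang, Trapeznikov and Saligrama \cite{wts} represent such a
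system by a DAG with a node for each subset of the $M$ sensors, and they train the nodes from the
leaves to the root. Their main result (Theorem 2.2 there) states that the risk converges to the
Bayes cost when $M$ is fixed and the sample size $n$ grows. It gives no rate, it takes a bank of
classifiers as given, and it concerns a graph with $2^M$ nodes. For large $M$ they pass to a smaller
graph, without a guarantee relative to the Bayes cost of the original problem.

We replace this asymptotic statement by a minimax theorem that holds for all $n$ and $M$.
Suppose that there are $L$ classes and that sensor $m$ has cost $c_m$ and dimension $d_m$. If the
conditional distributions are $\beta$-smooth, the best possible excess cost is
\begin{equation}\label{eq.psi}
\Psi=\max_{s\subseteq\{1,\dots,M\}}\ \prod_{m\in s}\Big(1-\frac{c_m}{1-1/L}\Big)\cdot
\rho^{\,\beta/(2\beta+\sum_{m\in s}d_m)},\qquad \rho=\min\Big\{1,\frac{\log 2M}{n}\Big\},
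\end{equation}
up to a constant and a power of $\min\{M,\log(e/\Psi)\}$. Each node of the DAG contributes the
nonparametric rate of its own dimension, discounted by the costs paid to reach it.

When the number of sensors is small, \eqref{eq.psi} gives the exact order
$n^{-\beta/(2\beta+\sum_m d_m)}$. This holds for every $\beta$, although the optimal costs-to-go
are minima of several functions and need not be differentiable.

When the number of sensors is large, that classical rate is vacuous, but \eqref{eq.psi} is not.
Positive costs alone remove the exponential dependence on the total dimension:
$\log(2M)\exp(O(\log^2(1/\varepsilon)))$ examples suffice for excess cost $\varepsilon\le1/2$, with
no sparsity or independence assumption. For sensors of equal cost and dimension we find the sharp
constant in the exponent. A polylogarithmic gap between our bounds remains when $M$ grows.

\medskip\noindent{\bf Related Work:}
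The closest statistical guarantees are those of Zhou et al.\ \cite{zhou} and Rezvan et al.\
\cite{rezvan}. Both focus on incomplete training data, which we do not treat. Zhou et al.\ bound
the regret of backward Q-learning in terms of the risks of its regression steps, and they work out
the case of two optional tests. Rezvan et al.\ consider sensors with at most $A$ values and a hard
budget of $b$ purchases. On complete data their bound is $O(A^b\varepsilon^{-2}(b\log(AM)+A))$
examples, so logarithmic dependence on $M$ was known in that setting. General bounds for
multi-stage decision rules \cite{murphy,zhao} have constants exponential in the number of stages.
The rate $n^{-\beta/(2\beta+d)}$ for a single classification problem is classical \cite{yang}.
We know of no earlier minimax rate for a growing number of continuous sensors.

Several of our tools are borrowed. Training from the leaves to the root follows \cite{wts}.
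Joining the observed readings of a query to the remaining readings of training examples, which we
call splicing, is used by Valancius et al.\ \cite{aco}. Pessimistic value estimates are standard in
offline reinforcement learning \cite{jin}. Weights that balance worst-case bias against variance,
and their duality with a modulus of continuity, go back to \cite{sacks,donoho}. That positive costs
act like a discount is familiar from stochastic shortest paths \cite{bt}. Our lower bounds use the
usual many-cell testing argument and the orthogonality argument of \cite{blum}. The main new
ingredient is Lemma~\ref{lem.transfer}. It bounds the estimation error at an adaptively chosen node
of depth $k$ without losing a factor exponential in $k$, and without a lower bound on any density.

\section{Adaptive Sensor Acquisition by a Truncated DAG}
An example explains the discount in \eqref{eq.psi}. Let the label be uniform, so that guessing
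costs $v=1-1/L$. Let sensor $m$ reveal the label with probability $c_m/v$ and otherwise say nothing
about it. Every purchase then exactly pays for itself, and an optimal policy can still be undecided
after reading a set $s$ with probability $\prod_{m\in s}(1-c_m/v)$. We will show that no optimal
policy continues much more often than this, and that a hard learning problem can be hidden at any
node of this example.

\subsection{Problem Formulation}
An example $(X,Y)\sim\cD$ has a label $Y\in[L]$, $L\ge2$, and readings $X^m\in[0,1]^{d_m}$,
$m\in[M]$. We assume $1\le d_m\le\bar d$ and $0<c_-\le c_m\le c_+<v$. (A sensor costing $v$ or more
is never needed.) For $s\subseteq[M]$ put
\[
X_s=(X^m)_{m\in s},\qquad d(s)=\sum_{m\in s}d_m,\qquad q_m=1-c_m/v,\qquad q(s)=\prod_{m\in s}q_m .
\]
Let $q_-=1-c_+/v$ and $q_+=1-c_-/v$. Write $\delta_D=\rho^{\beta/(2\beta+D)}$ and
$\delta_s=\delta_{d(s)}$. Then $\Psi=\max_s q(s)\delta_s\ge\sqrt\rho$.

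A policy $\pi$ starts at the node $\emptyset$. At node $s$ it applies a Borel function of $X_s$,
which either buys a sensor $a\notin s$ and moves to $s\cup a$, or stops and predicts a label. Its
risk $\cL(\pi)$ is its error probability plus its expected total cost. The \emph{Bayes cost} is
$\cL^*=\min_\pi\cL(\pi)$. The labels are chosen by the policy, so $\cL^*$ is at most the best risk
attainable with any fixed bank of classifiers. The learner receives $n\ge2$ independent, fully
observed examples $(X_i,Y_i)$.

Let $P_{s,a}(x)$ be the conditional law of $X^a$ given $X_s=x$, and let $P_{s,0}(x)$ be that of $Y$.
Let $\|\mu\|$ be the total mass of $|\mu|$. For $\beta>0$ put $r=\lceil\beta\rceil-1$ and
$\beta_1=\min\{\beta,1\}$. For $\Lambda\ge1$ we write $\cD\in\cP(\beta,\Lambda)$ if each of these
conditional laws has a version $P$ that is a probability measure at every $x\in[0,1]^{d(s)}$, is $r$
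times continuously differentiable in the norm $\|\cdot\|$, and satisfies
\[
\|\partial^\alpha P(x)\|\le\Lambda\quad(|\alpha|\le r),\qquad
\|\partial^\alpha P(x)-\partial^\alpha P(x')\|\le\Lambda\|x-x'\|_1^{\beta-r}\quad(|\alpha|=r).
\]
Taylor's theorem then gives
\begin{equation}\label{eq.taylor}
\Big\|P(x+u)-\sum_{|\alpha|\le r}\frac{u^\alpha}{\alpha!}\partial^\alpha P(x)\Big\|\le\Lambda\|u\|_1^\beta,
\qquad \|P(x+u)-P(x)\|\le\Lambda\|u\|_1^{\beta_1}.
\end{equation}
Smoothness is required only in the conditioning variable, and the readings may be discrete or
singular. For instance, the class contains independent sensors with arbitrary marginals and a
H\"older posterior.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only
on $\beta,\Lambda,L,\bar d,c_-,c_+$ and on a known upper bound $\bar\beta\ge\beta$. They never
depend on $n$ or $M$.

\subsection{Learning Policies by Splicing}
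Smoothness beyond the first order is exploited by averaging with signed weights. If one averages
estimated costs-to-go in this way, their errors can be amplified at every level of the DAG. We avoid
this by evaluating the child's estimate at the \emph{query's} old readings and the \emph{training
example's} new reading. The regression function is then smooth, whatever errors the child has made.

First suppose that $\beta$ and $\Lambda$ are known. Set
\[
H=\min\Big\{M,\Big\lceil\frac{\log(1/\Psi)}{\log(1/q_+)}\Big\rceil\Big\},\qquad
\ell=(H+1)\log\frac{2M}{q_-},\qquad n_0=\Big\lfloor\frac n{2H+2}\Big\rfloor .
\]
We keep only the nodes with $|s|\le H$. From the first half of the sample we take disjoint blocks
$\mathcal B_0,\dots,\mathcal B_H$ of size $n_0$. (If $n_0=0$, we output a constant prediction.)

Let $J_s$ be the largest power of two not exceeding $\delta_s^{-1/\beta_1}$. Partition
$[0,1]^{d(s)}$ into dyadic cubes of side $1/J_s$, and let $\xi_s(x)$ be the center of the cube
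containing $x$. Then
\begin{equation}\label{eq.grid}
\|x-\xi_s(x)\|_\infty\le\delta_s^{1/\beta_1},\qquad J_{s\cup a}\text{ divides }J_s .
\end{equation}
For a center $\xi$, let $w\in\mathbb R^{\mathcal B_{|s|}}$ be the least-norm minimizer of the convex function
\begin{equation}\label{eq.weights}
\Lambda\sum_{|\alpha|\le r}\Big|\sum_iw_i(X_{i,s}-\xi)^\alpha-\one_{\alpha=0}\Big|
+\Lambda\sum_i|w_i|\,\|X_{i,s}-\xi\|_1^\beta+\sqrt\ell\,\|w\|_2 .
\end{equation}
Denote the minimum by $B_s(\xi)$, and put $e_s(\xi)=B_s(\xi)+\Lambda d(s)\delta_s$. Let $\clip$ be
the projection onto $[0,1]$.

\begin{algorithm}[h]
\caption{Spliced Graph Reduce}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} blocks $\mathcal B_0,\dots,\mathcal B_H$, parameters $\beta,\Lambda$
\FOR{$k=H,\dots,0$, each node $s$ with $|s|=k$, and each center $\xi$}
\STATE ({\bf1}) Compute $w$ and $e_s(\xi)$ from \eqref{eq.weights}.
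\STATE ({\bf2}) For each label $y$:\quad
$\hat Q_s(\xi,y)\leftarrow\clip\big(\sum_iw_i\one_{Y_i\ne y}+e_s(\xi)\big)$.
\STATE ({\bf3}) If $k<H$, for each sensor $a\notin s$:\quad
$\hat Q_s(\xi,a)\leftarrow c_a+\clip\big(\sum_iw_i\hat V_{s\cup a}(\xi,X_i^a)+e_s(\xi)\big)$.
\STATE ({\bf4}) On the cube of $\xi$, let $\hat V_s$ be the least of these values and $\hat\pi_s$ an
action attaining it.
\ENDFOR
\STATE {\bf Output:} the policy $\hat\pi$
\end{algorithmic}
\end{algorithm}

Note that $0\le\hat V_s\le1$. The quantities that $\hat Q_s$ estimates are
\[
T_s(x,y)=1-P_{s,0}(x;\{y\}),\qquad T_s(x,a)=c_a+\int\hat V_{s\cup a}(x,z)\,P_{s,a}(x;dz).
\]
The number of monomials in \eqref{eq.weights} is at most $N=(1+H\bar d)^r$. Put
$\sigma=(\sqrt\ell+\Lambda N)/\sqrt{n_0}$ and define
\begin{equation}\label{eq.modulus}
\Delta_s(\xi)=\max\Big\{p(0):\ \E\big(|p(X_s-\xi)|-\Lambda\|X_s-\xi\|_1^\beta\big)_+^2\le\sigma^2\Big\}\in[0,\Lambda],
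\end{equation}
where $p$ ranges over polynomials of degree at most $r$ with coefficients in $[-\Lambda,\Lambda]$.
This deterministic quantity controls the error at one node.

\begin{lem}\label{lem.node}
Let $\cD\in\cP(\beta,\Lambda)$. There are random variables $\eta_s(\xi)\ge0$ such that, for every
$x$ with $\xi_s(x)=\xi$ and every available action $a$ (a sensor or a label),
\begin{equation}\label{eq.residual}
-\eta_s(\xi)\le\hat Q_s(\xi,a)-T_s(x,a)\le2e_s(\xi)+\eta_s(\xi).
\end{equation}
Moreover, $\E B_s(\xi)\le\Delta_s(\xi)$ and $\E\eta_s(\xi)\le(M+L)e^{-2\ell}\Delta_s(\xi)$.
\end{lem}
\begin{proof}
Condition on the deeper blocks and on $(X_{i,s})_{i\in\mathcal B_{|s|}}$. This fixes $w$ and every
$\hat V_{s\cup a}$. For a sensor $a$ let $f(x')=\int\hat V_{s\cup a}(\xi,z)P_{s,a}(x';dz)$. The
grids are nested by \eqref{eq.grid}, so $\hat V_{s\cup a}(\xi,\cdot)=\hat V_{s\cup a}(x,\cdot)$ and
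$T_s(x,a)=c_a+f(x)$. By \eqref{eq.taylor}, $|\sum_iw_if(X_{i,s})-f(\xi)|$ is at most the sum of the
first two terms of \eqref{eq.weights}, and $|f(\xi)-f(x)|\le\Lambda d(s)\delta_s$. The remaining error is
\[
Z_a=\sum_iw_i\big(\hat V_{s\cup a}(\xi,X_i^a)-f(X_{i,s})\big).
\]
Labels are handled in the same way. Clipping moves an estimate toward any target in $[0,1]$, so
\eqref{eq.residual} holds with $\eta_s(\xi)=\max_a(|Z_a|-\sqrt\ell\|w\|_2)_+$. By Hoeffding's
inequality and $\ell\ge1/2$, each of the at most $M+L$ terms in this maximum has conditional mean at most
\[
\|w\|_2\int_{\sqrt\ell}^\infty2e^{-2t^2}dt\le\frac{\|w\|_2\,e^{-2\ell}}{2\sqrt\ell}\le e^{-2\ell}B_s(\xi).
\]

It remains to bound $\E B_s(\xi)$. Insert $w_i=\omega(X_{i,s})/n_0$ into \eqref{eq.weights}, where
$\omega$ is square integrable under the law of $X_s$. Each empirical moment has standard deviation
at most $\|\omega\|_{L^2}/\sqrt{n_0}$, and the same bound holds for $\E\|w\|_2$. Hence
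\[
\E B_s(\xi)\le\inf_\omega\max_p\Big\{p(0)-\E[\omega(X_s)p(X_s-\xi)]
+\Lambda\E\big[|\omega(X_s)|\,\|X_s-\xi\|_1^\beta\big]+\sigma\|\omega\|_{L^2}\Big\},
\]
where $p$ has degree at most $r$ and coefficients in $[-\Lambda,\Lambda]$. The expression is
continuous, convex in $\omega$, and affine in $p$, which ranges over a compact convex set. Under
these conditions Sion's minimax theorem \cite{sion} allows the infimum and the maximum to be exchanged.
For a given $p$, the choice $\omega=0$ gives the value $p(0)$. Now let
$f_p(x)=(|p(x-\xi)|-\Lambda\|x-\xi\|_1^\beta)_+$ and suppose that $\|f_p\|_{L^2}>\sigma$. The choice
$\omega(x)=t\operatorname{sign}(p(x-\xi))f_p(x)$ gives
$p(0)-t\|f_p\|_{L^2}(\|f_p\|_{L^2}-\sigma)$, which tends to $-\infty$ as $t\to\infty$. Thus
$\E B_s(\xi)\le\Delta_s(\xi)$.
\end{proof}

To dispense with knowledge of $\beta$ and $\Lambda$, put $j_n=\lceil\log n\rceil+1$ and train two
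families of candidates on the first half of the sample.
\begin{itemize}
\item Run Alg.~\ref{alg} with each pair $(\beta',\Lambda')$, where $\beta'\in(0,\bar\beta]$ is a
multiple of $1/j_n$ and $\Lambda'\in[j_n]$.
\item For each $j\in[j_n]$, quantize all readings to dyadic cubes of side $2^{-j}$. By backward
induction on the empirical distribution, minimize the empirical risk over policies that use the
quantized readings and buy at most $\sqrt{j_n}$ sensors.
\end{itemize}
The final policy $\pi^n$ is the candidate with the smallest empirical risk on the second half.

\subsection{Analysis}
Our main result has three parts. The first recovers the consistency guarantee of \cite{wts} for
$\pi^n$, almost surely and with the classifiers learned as well. Its proof is routine. The other two
parts identify the rate.

\begin{thm}\label{thm.main}
Let $\Psi$ be given by \eqref{eq.psi}.
\begin{enumerate}
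\item[(a)] For every fixed set of sensors and every distribution $\cD$, smooth or not,
$\cL(\pi^n)\to\cL^*$ almost surely.
\item[(b)] For every $\beta\in(0,\bar\beta]$ and $\Lambda\ge1$, and all $n$ and $M$,
\[
\sup_{\cD\in\cP(\beta,\Lambda)}\big(\E\cL(\pi^n)-\cL^*\big)\le C\,\Psi\,\min\{M,\log(e/\Psi)\}^{C}.
\]
\item[(c)] There is $\Lambda_0=\Lambda_0(\beta,L)$ such that, for $\Lambda\ge\Lambda_0$, all $n$ and
$M$, and every learning algorithm with output $\tilde\pi$,
\[
\sup_{\cD\in\cP(\beta,\Lambda)}\big(\E\cL(\tilde\pi)-\cL^*\big)\ge c\,\Psi .
\]
\end{enumerate}
\end{thm}

The estimates are pessimistic, so the main error term is the sum of $\Delta_s$ along the path of an
optimal policy. The difficulty is that this policy chooses $s$ after seeing the readings. Among the
$\binom Mk$ nodes of depth $k$, it might steer each example to one where that example is atypical
and poorly covered by the training data. A sum over nodes is far too expensive, and even a factor
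$2^k$ would change the leading constant in the exponent of the rate. We prove three lemmas to deal
with this, and then parts (a) and (b). Part (c) is proved in Section~\ref{sec.lower}.

Put $\kappa=H+2$ and $\Gamma=1/(q_-c_-)$, and write $A\lesssim B$ for $A\le\kappa^CB$. In the analysis
of Alg.~\ref{alg} we may assume $\rho<1$ and $n_0\ge1$, since otherwise $\Psi\gtrsim1$ and the output
has risk at most $1$. We then have $N\lesssim1$ and $\sigma^2\lesssim\rho$.

A \emph{tilted rule} of length $k$ consists of the following Borel functions of a history of readings
$z=(z_1,\dots,z_k)$: distinct sensors $a_t=a_t(z_{<t})$, which define $s_t=\{a_1,\dots,a_t\}$, and
tilts $g_t(z_{\le t})\in[0,\Gamma]$ with
\[
\int g_t(z_{<t},z_t)\,P_{s_{t-1},a_t}(z_{<t};dz_t)\le1\qquad\text{for every }z_{<t}.
\]
Running the rule on $X\sim\cD$ gives a random node $S_k$ and a weight $G_k=\prod_{t\le k}g_t$, with
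$\E G_k\le1$.

\begin{lem}\label{lem.survival}
There is an optimal policy $\pi^*$ with the following property. If $\tau$ is its number of purchases
and $1\le k\le M$, then some tilted rule of length $k$ follows $\pi^*$ until $\pi^*$ stops and satisfies
$\one_{\tau\ge k}\le\Gamma q(S_k)G_k$. In particular, $\Pr(\tau\ge k)\le\Gamma q_+^k$.
\end{lem}
\begin{proof}
Define the optimal cost-to-go $V_s(x)\in[0,v]$ at every $x$ by the Bellman recursion with the chosen
versions of the conditional laws, and let $\pi^*$ take a minimizing action. Let $W_s(x)=V_s(x)$ where
$\pi^*$ buys a sensor, and $W_s(x)=0$ where it stops. If $\pi^*$ buys $a$ at $(s,x)$, then
$c_-\le W_s(x)\le v$, and therefore
\[
\int W_{s\cup a}(x,z)\,P_{s,a}(x;dz)\le W_s(x)-c_a\le q_aW_s(x).
\]
While $\pi^*$ continues, take $g_t=W_{s_t}/(q_{a_t}W_{s_{t-1}})$ for $t<k$, and $g_k=1$. After it
stops, choose unused sensors in a fixed order and take $g_t=0$. On $\{\tau\ge k\}$ the product
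telescopes to $G_k=W_{S_{k-1}}/(q(S_{k-1})W_\emptyset)\ge c_-q_-/q(S_k)$.
\end{proof}

The next lemma constructs, for an arbitrary measure, a kernel that reproduces polynomials and whose
absolute mass is barely more than one. Such kernels can be composed many times.

\begin{lem}\label{lem.kernel}
Let $\mu$ be a measure of mass at most $1$ on $[0,1]^d$, $d\le\bar d$, and let $0<h\le1$ and
$0<\varepsilon\le1/2$. There is a function $K_\mu(z,z')$, jointly Borel in $(\mu,z,z')$ and zero for
$\|z-z'\|_\infty>h$, such that:
\begin{enumerate}
\item[(i)] for $\mu$-almost every $z$, $\int K_\mu(z,z')p(z')\mu(dz')=p(z)$ for all polynomials $p$ of
degree at most $r$;
\item[(ii)] $\int(\|K_\mu(z,\cdot)\|_{L^1(\mu)}-1)_+\,\mu(dz)\le\varepsilon$;
\item[(iii)] $\iint K_\mu^2\,d\mu\,d\mu\le\varepsilon^{-C}h^{-d}$.
\end{enumerate}
\end{lem}
\begin{proof}
Partition $[0,1]^d$ into at most $(2/h)^d$ cubes of side at most $h$. Fix a cube $A$ of positive mass,
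and let $\mu_A$ be the normalized restriction of $\mu$ to it. Gram--Schmidt applied to the monomials
of degree at most $r$ gives an orthonormal basis $\phi$ of their span in $L^2(\mu_A)$. View $\phi$ as
a vector with at most $N_1=\binom{\bar d+r}{r}$ entries, so that $\int|\phi|^2d\mu_A\le N_1$.

Split $A$ into the part $\{|\phi|>4N_1/\varepsilon\}$ and, on its complement, the preimages under
$\phi$ of the cells of a fixed grid of diameter $\varepsilon/2$. There are at most $\varepsilon^{-C}$
parts. Let $[z]$ be the part containing $z$, and let $\bar\phi(z)$ be the $\mu_A$-mean of $\phi$ on $[z]$. Then
\[
\int|\phi-\bar\phi|\,d\mu_A\le\frac\varepsilon2+2\int_{|\phi|>4N_1/\varepsilon}|\phi|\,d\mu_A\le\varepsilon .
\]
For $z,z'\in A$ with $\mu_A([z])>0$, define
\[
K_\mu(z,z')=\frac1{\mu(A)}\Big(\frac{\one_{z'\in[z]}}{\mu_A([z])}+\langle\phi(z)-\bar\phi(z),\phi(z')\rangle\Big),
\]
and put $K_\mu=0$ in all other cases. Integrating $\phi(z')$ against this kernel gives
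$\bar\phi(z)+\phi(z)-\bar\phi(z)$, which proves (i). By orthonormality,
$\|K_\mu(z,\cdot)\|_{L^1(\mu)}\le1+|\phi(z)-\bar\phi(z)|$, which proves (ii). The integral of
$K_\mu^2$ over $A\times A$ is at most twice the number of parts plus $2N_1$, which proves (iii).
Every step of the construction is Borel in $\mu$.
\end{proof}

\begin{lem}\label{lem.transfer}
Let $\cD\in\cP(\beta,\Lambda)$. For every tilted rule of length $1\le k\le H$ and every $D$,
\[
\E\big[G_k\,\one_{d(S_k)=D}\,\Delta_{S_k}(\xi_{S_k}(X_{S_k}))\big]\lesssim\delta_D .
\]
\end{lem}
\begin{proof}
We pair the history $z$ with a nearby \emph{shadow} history $z'$. The sensors and tilts are computed
from $z$, while new readings are generated from $z'$. In the end this separates the choice of the node
from the point at which its error is measured.

\emph{Setup.} We may assume $k\le D\le k\bar d$. Choose $h_0=\kappa^{-C_0}$, with $C_0$ a large
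constant, so that
\begin{equation}\label{eq.h0}
\Gamma\Lambda\big((\kappa\bar dh_0)^{\beta_1}+Nh_0\big)\le1/\kappa .
\end{equation}
Let $\delta_D^{1/\beta}\le h\le h_0$; we choose $h$ at the end. For a history $z$, let
$\xi_z=\xi_{s_k}(z)$ and let $p_z$ attain the maximum defining $\Delta_{s_k}(\xi_z)$. (We fix one
maximizer for each of the finitely many nodes and centers.) Put
\[
F(z,z')=\one_{d(s_k)=D}\;p_z(z'-\xi_z).
\]
This is a polynomial in $z'$ whose Taylor coefficients at every point of the cube are $\lesssim1$ in
absolute value.

Write $P_t(\cdot)$ for $P_{s_{t-1},a_t}(\cdot)$, where the indices are always determined by $z_{<t}$.
Define the measures
\[
\nu_t=\sum_{|\alpha|\le r}|\partial^\alpha P_t(z_{<t})|,\qquad \mu_t=P_t(z'_{<t})\wedge\nu_t ,
\]
where $\wedge$ is the minimum of two measures. Note that $\nu_t$ does not depend on the shadow. If
$\|z'_{<t}-z_{<t}\|_\infty\le h$, then \eqref{eq.taylor} and \eqref{eq.h0} give
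\begin{equation}\label{eq.step}
\|\nu_t\|\lesssim1,\qquad\|P_t(z'_{<t})-\mu_t\|\lesssim h^\beta,\qquad
\int g_t\,dP_t(z'_{<t})\le1+1/\kappa .
\end{equation}
Let $K_t=K_{\mu_t}$ be the kernel of Lemma~\ref{lem.kernel} with $\varepsilon=1/(\Gamma\kappa)$.
There are two ways to extend the pair of histories at time $t$.
\begin{itemize}
\item A \emph{plain} step integrates $z_t$ against $g_tP_t(z'_{<t};dz_t)$ and sets $z'_t=z_t$.
\item A \emph{smoothed} step integrates $(z_t,z'_t)$ against the signed measure
$g_tK_t(z_t,z_t')\,\mu_t(dz_t)\mu_t(dz'_t)$.
\end{itemize}
Both keep $\|z'-z\|_\infty\le h$. By \eqref{eq.step} and (ii), both have total variation at most
$1+2/\kappa$. Any sequence of at most $k$ steps therefore has total variation at most $e^2$.

Let $I_j$ be the integral of $F$ when the first $j$ steps are smoothed and the remaining $k-j$ are
plain. By \eqref{eq.grid}, $|p_z(z-\xi_z)-p_z(0)|\le\Lambda N\delta_D$ when $d(s_k)=D$. So the
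expectation in the lemma is at most $I_0+\Lambda N\delta_D$.

\emph{Step 1: $|I_j-I_{j-1}|\lesssim h^\beta$.} Fix $z_{\le j}$ and $z'_{<j}$. Let $\Phi(u)$ be the
integral of $F$ over plain steps $j+1,\dots,k$ when $z'_j=z_j+u$. Here $\|u\|_\infty\le h$ and $z_j+u$
lies in the unit cube. The sensors, the tilts, $\xi_z$ and $p_z$ do not depend on $u$. Thus $u$ enters
only through the argument of $F$ and the kernels
\[
g_t\,P_t(z'_{<j},\,z_j+u,\,z_{j+1},\dots,z_{t-1};\,dz_t),\qquad t>j .
\]
Expand each kernel at $u=0$ by \eqref{eq.taylor}. This gives a constant term of total variation at
most $1+1/\kappa$, at most $N$ monomial terms bounded by $\Gamma\Lambda h^{|\alpha|}$, and a remainder
bounded by $\Gamma\Lambda(\bar dh)^\beta$. Expand $F$ exactly, and multiply out. Give a monomial the
order $|\alpha|$ and a remainder the order $\beta$, and add orders in products.

The terms of order less than $\beta$ sum to a polynomial in $u$ of degree at most $r$. Every other
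term is bounded by the product of the bounds on its factors. If $h$ is replaced by $h_0$, the sum of
all such products is at most $\kappa^C(1+2/\kappa)^k\lesssim1$, by \eqref{eq.h0}. At $h$, the terms of
order at least $\beta$ therefore sum to $\lesssim(h/h_0)^\beta\lesssim h^\beta$. So $\Phi$ is uniformly
within $\kappa^Ch^\beta$ of a polynomial of degree at most $r$. By (i), for $\mu_j$-almost every $z_j$,
\[
\Big|\int K_j(z_j,z'_j)\Phi(z'_j-z_j)\,\mu_j(dz'_j)-\Phi(0)\Big|
\lesssim h^\beta\big(1+\|K_j(z_j,\cdot)\|_{L^1(\mu_j)}\big).
\]
By (ii), the integral of the right side against $g_j\mu_j(dz_j)$ is $\lesssim h^\beta$. Since
$|\Phi(0)|\lesssim1$, replacing $\mu_j$ by $P_j(z'_{<j})$ in $\int g_j\Phi(0)\,d\mu_j$ also costs
$\lesssim h^\beta$, by \eqref{eq.step}. Integrating over the first $j-1$ steps proves the claim.

\emph{Step 2: bounding $I_k$.} Let $f_z(x)=(|p_z(x-\xi_z)|-\Lambda\|x-\xi_z\|_1^\beta)_+$. When
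$d(s_k)=D$ and $\|z'-z\|_\infty\le h$, we have $\|z'-\xi_z\|_\infty\le h+\delta_D^{1/\beta_1}\le2h$.
Hence $|F|\le\Lambda(2Dh)^\beta+\one_{d(s_k)=D}f_z(z')$. Let $\mathfrak m$ be the positive iterated
measure $\prod_t\mu_t(dz_t)\mu_t(dz'_t)$. The Cauchy--Schwarz inequality gives
\[
|I_k|\le\kappa^Ch^\beta+\Gamma^k\Big(\int\one_{d(s_k)=D}\prod_tK_t^2\,d\mathfrak m\Big)^{1/2}
\Big(\int f_z(z')^2\,d\mathfrak m\Big)^{1/2}.
\]
The first integrand is at most $h^{-D}\prod_t(h^{d_{a_t}}K_t^2)$. Applying (iii) from $t=k$ down to
$t=1$ bounds the first integral by $\kappa^{Ck}h^{-D}$.

In the second integral use $\mu_t(dz_t)\le\nu_t(dz_t)$ and $\mu_t(dz'_t)\le P_t(z'_{<t};dz'_t)$. No
$\nu_t$ depends on $z'$, so by Tonelli's theorem we may integrate over all of $z'$ with $z$ held fixed.
The sensors $a_1,\dots,a_k$ are then fixed, and $\prod_tP_t(z'_{<t};dz'_t)$ is exactly the law of
$X_{s_k}$. By \eqref{eq.modulus} this inner integral is at most $\sigma^2$. The outer integral against
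$\prod_t\nu_t(dz_t)$ contributes a factor at most $\kappa^{Ck}$.

Combining the two steps, there is a constant $C_1\ge0$, independent of $h$, with
\[
I_0\le\kappa^Ch^\beta+\kappa^{C_1k}h^{-D/2}\sigma .
\]
Take $h=\kappa^{2C_1}\delta_D^{1/\beta}$. The first term is $\lesssim\delta_D$. Because $D\ge k$, this
polynomial enlargement of $h$ cancels the exponential factor, and the second term is at most
$\delta_D^{-D/(2\beta)}\sigma\lesssim\delta_D^{-D/(2\beta)}\sqrt\rho=\delta_D$. If this choice of $h$
exceeds $h_0$, then $\delta_D\gtrsim1$ and the lemma follows directly from $\Delta_s\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a) and (b)]
We first analyze Alg.~\ref{alg} with the correct parameters. Fix the training sample. The event that a
policy follows a given path to $s$ is determined by $X_s$, so on that event the next reading has
conditional law $P_{s,a}(X_s)$. Telescoping the left inequality of \eqref{eq.residual} along the path of
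$\hat\pi$ gives
\[
\cL(\hat\pi)\le\hat V_\emptyset+\mathcal E,\qquad\text{where }
\mathcal E=\sum_{|s|\le H}\E_X\,\eta_s(\xi_s(X_s)).
\]
Now telescope the right inequality along the path $S_0,S_1,\dots$ of $\pi^*$, using $\hat V\le1$ if
$\pi^*$ continues at depth $H$. This gives
\[
\hat V_\emptyset\le\cL^*+\Pr(\tau>H)+2\sum_{k=0}^H\E_X\big[\one_{\tau\ge k}\,e_{S_k}(\xi_{S_k}(X_{S_k}))\big]+\mathcal E .
\]
Take expectations over the sample and apply Lemma~\ref{lem.node}. There are three terms to bound.

The probability $\Pr(\tau>H)$ is zero if $H=M$. Otherwise it is at most $\Gamma q_+^{H+1}\le\Gamma\Psi$,
by Lemma~\ref{lem.survival}.

In the sum, the term $k=0$ is at most $\Delta_\emptyset\le\sigma\lesssim\Psi$. For $k\ge1$,
Lemmas~\ref{lem.survival} and \ref{lem.transfer} bound the $k$th term by
\[
\Gamma\sum_{D}\ \max_{s:\,d(s)=D}q(s)\cdot
\E\big[G_k\one_{d(S_k)=D}\big(\Delta_{S_k}(\xi_{S_k}(X_{S_k}))+\Lambda D\delta_D\big)\big]\lesssim\Psi ,
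\]
where $D$ runs over the at most $k\bar d$ possible values of $d(S_k)$.

Finally, Lemma~\ref{lem.transfer} for a fixed sequence of sensors with $g_t=1$ gives
$\E\Delta_s(\xi_s(X_s))\lesssim\delta_s\le q_-^{-H}\Psi$, and this also holds for $s=\emptyset$. There
are at most $(2M)^H$ nodes. By the choice of $\ell$,
\[
\E\mathcal E\lesssim(2M)^H(M+L)e^{-2\ell}q_-^{-H}\Psi\le L\Psi .
\]
Altogether,
\begin{equation}\label{eq.known}
\E\cL(\hat\pi)-\cL^*\le\kappa^C\Psi,\qquad\text{and}\qquad\kappa\le C\min\{M,\log(e/\Psi)\}.
\end{equation}
The constants in this argument depend on $\beta$ only through $r$ and a lower bound on $\beta_1$.

Next we bound the depth. Let $k=\lceil\sqrt{\log 2n}\,\rceil$ and note that $\rho\ge1/(2n)$. If $M\ge k$,
any set of $k$ sensors shows that $\Psi\ge q_-^k\rho^{\bar\beta/k}\ge e^{-Ck}$. If $M<k$, then $H<k$.
Hence every candidate has depth, and therefore loss, at most $C\sqrt{\log2n}$.

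To prove (b), we may assume that $n$ exceeds a large constant, since otherwise the loss is bounded and
$\Psi\ge\sqrt\rho\ge c$. Then some candidate has
$\max\{(r+\beta)/2,\,\beta-1/j_n\}\le\beta'\le\beta$ and $\Lambda'=\lceil2\Lambda\rceil$. We have
$\cP(\beta,\Lambda)\subseteq\cP(\beta',\Lambda')$. The exponents in \eqref{eq.psi} are nondecreasing and
$1$-Lipschitz in $\beta$, so the rate $\Psi'$ for $\beta'$ satisfies $\Psi\le\Psi'\le e\Psi$. Thus
\eqref{eq.known} gives the required bound for this candidate. There are $O(j_n^2)$ candidates, so by
Hoeffding's inequality the selection adds at most $C\log(2n)/\sqrt n$ to the expected risk. This is at
most $C\Psi$, because $\Psi\ge q_-\rho^{\beta/(2\beta+\bar d)}$.

To prove (a), let $\Pi_j$ be the finite class of all policies that use readings quantized at side
$2^{-j}$. For fixed $j$ and large $n$, one candidate minimizes the empirical risk over $\Pi_j$. By the
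strong law of large numbers its risk tends to $\min_{\Pi_j}\cL$ almost surely. An optimal policy
consists of finitely many Borel maps with finite range. For large $j$, each of them agrees with a
function of the quantized readings outside a set of arbitrarily small probability. Hence
$\min_{\Pi_j}\cL\to\cL^*$ as $j\to\infty$. By Hoeffding's inequality and the Borel--Cantelli lemma, the
largest error of a risk estimate on the second half tends to zero almost surely. This proves (a).
\end{proof}

The proof of (a) uses only the quantized candidates, and with these alone it applies to arbitrary
nonnegative costs.

\medskip\noindent{\bf Computational Efficiency:}
Each of the $O(\log^2n)$ candidates has at most $\min\{2^M,(M+1)^{C\sqrt{\log2n}}\}$ nodes. In
Alg.~\ref{alg} a node has $J_s^{d(s)}\le(2n)^{\max\{1,\bar\beta\}}$ centers. Each center needs one
convex program in at most $n$ variables and at most $M+L$ weighted sums. A quantized candidate has at
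most $n$ occupied cubes per node. At test time, each decision is one table lookup.

\section{Limits of Adaptive Sensor Acquisition in High Dimensions}\label{sec.lower}
We return to the example at the start of Section 2. A small perturbation, masked by a parity, will
be useful only to a policy that reads a whole set $s$ without seeing the label.

\subsection{Constructing Hard Distributions}
Fix an integer $J\ge1$. Under $\cD_0$ the following variables are independent: a uniform label $Y$
and, for each sensor $m$, a bit $b_m$ with mean $q_m$, a uniform sign $\epsilon_m$, and a uniform
position $U_m\in[J]^{d_m}$. Sensor $m$ reports $U_m$ and a \emph{flag}. If $b_m=0$, the flag is the label
$Y$. If $b_m=1$, the flag is the sign $\epsilon_m$, and we call the reading \emph{blank}. Number the
$L+2$ possible flags by $i=0,\dots,L+1$, and encode the report as
\[
X^m=\Big(\frac{2i+U_{m,1}/J}{2L+4},\ \frac{U_{m,2}}J,\ \dots,\ \frac{U_{m,d_m}}J\Big).
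\]
Put $\zeta_m=b_m\epsilon_m$, which is a function of $X^m$, and $\psi(y)=\one_{y=1}-\one_{y=2}$. For a
function $\chi$ of $(U,\zeta)$ with $|\chi|\le1$, and for $0<\delta\le J^{-\beta}/4$, let $\cD_\chi$ have
density $1+\delta\psi(Y)\chi$ with respect to $\cD_0$.

Call a policy \emph{sensible} if it stops and predicts $Y$ as soon as a flag reveals $Y$. Making a
policy sensible cannot increase its risk under any $\cD_\chi$, so we consider only such policies. Let
$S=S(U,\epsilon)$ be the set that the policy would buy if all readings were blank. Let $\Omega$ be the
event that every reading it actually buys is blank, and let $\hat y$ be its prediction. Under $\cD_0$
we have $\Pr(\Omega\mid U,\epsilon)=q(S)$. We write $\E_0$ for expectation under $\cD_0$.

\begin{lem}\label{lem.hard}
We have $\cD_\chi\in\cP(\beta,\Lambda_0)$ for some $\Lambda_0=\Lambda_0(\beta,L)$. Under $\cD_\chi$, a
sensible policy has risk
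\begin{equation}\label{eq.gain}
v-\frac\delta L\,\E_0[\one_\Omega\,\psi(\hat y)\chi].
\end{equation}
Moreover, for every $s\subseteq[M]$,
\begin{equation}\label{eq.parity}
\Big|\E_0\Big[\one_\Omega\,\psi(\hat y)\prod_{m\in s}\zeta_m\ \Big|\ U\Big]\Big|\le\E_0[q(S)\one_{s\subseteq S}\mid U].
\end{equation}
\end{lem}
\begin{proof}
The readings lie on a product grid. At a grid point of positive probability, a conditional law under
$\cD_\chi$ has the form $P^0+R$, where $P^0$ is the conditional law under $\cD_0$ and
$\|R\|\le2\delta/(1-\delta)\le4\delta$. The law $P^0$ depends only on the flags. At grid points with
contradictory flags, take any fixed probability measure for $P^0$ and put $R=0$.

Extend to the cube one coordinate at a time. Between adjacent grid values, take convex combinations
with weights given by a fixed smooth step function that is constant near both ends. Beyond the extreme
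grid values, extend by a constant. The result is a probability measure at every point. Adjacent grid
values are at least $1/((2L+4)J)$ apart, and at least $1/(2L+4)$ apart when their flags differ.
Coordinates that are not differentiated are only averaged. Hence, for $|\alpha|\le r+1$,
\[
\|\partial^\alpha P^0\|\le C',\qquad\|\partial^\alpha R\|\le C'J^{|\alpha|-\beta},\qquad C'=C'(\beta,L).
\]
A derivative of $R$ of order $r$ therefore has increments at most
$2C'J^{r-\beta}\min\{1,J\|x-x'\|_1\}\le2C'\|x-x'\|_1^{\beta-r}$. The same holds for $P^0$, with $1$ in
place of $J$. This proves the first claim.

Under $\cD_0$, condition on $(U,\epsilon)$, and let $a_1,a_2,\dots$ be the purchases along blank readings,
with $s_t=\{a_1,\dots,a_t\}$. Since $c_{a_t}q(s_{t-1})=v(q(s_{t-1})-q(s_t))$, the risk is
$\sum_tc_{a_t}q(s_{t-1})+vq(S)=v$. The amount paid, the event $\Omega$, and the prediction on $\Omega$
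are functions of $(U,\zeta)$, which is independent of $Y$. Now \eqref{eq.gain} follows from
$\E_0\psi(Y)=0$ and $\E_0[\psi(Y)\one_{Y\ne y}]=-\psi(y)/L$.

Finally, for each set $s'$, the event $\Omega\cap\{S=s'\}$ and the prediction on it are determined by
$X_{s'}$. If $s\not\subseteq s'$, the product in \eqref{eq.parity} contains a centered factor that is
independent of $U$, $X_{s'}$ and the other factors, so this event contributes zero. The remaining events
contribute at most their probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(c)]
Let $s$ attain the maximum in \eqref{eq.psi}, and put $D=d(s)\ge|s|$ and $\zeta_s=\prod_{m\in s}\zeta_m$.
Let $M_0\ge2$ be a large constant. We distinguish two cases.
\begin{itemize}
\item[(A)] If $M-|s|\ge\max\{M/2,M_0\}$, let $\Theta=[M]\setminus s$ and $\chi_a=\zeta_a\zeta_s$ for $a\in\Theta$.
\item[(B)] Otherwise let $\Theta=\{+,-\}$ and $\chi_\pm=\pm\zeta_s$.
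\end{itemize}
Put $\rho'=\min\{1,n^{-1}\log|\Theta|\}$, $J=\lceil\rho'^{-1/(2\beta+D)}\rceil$ and
$\delta=q_-J^{-\beta}/4$. In case (A), $\log|\Theta|\ge c\log2M$. In case (B), $M\le2D+M_0$, so
$(\log2M)^{\beta/(2\beta+D)}\le C$. In both cases $\delta\ge c\,\delta_D$.

For each of the $J^D$ values $u$ of $U_s$, draw $\theta_u$ uniformly from $\Theta$, independently.
Generate the sample from $\cD_\chi$, where $\chi=\chi_{\theta_u}$ on $\{U_s=u\}$. For a sensible policy put
\[
Z_u(\vartheta)=q(s)^{-1}\,\E_0[\one_\Omega\,\psi(\hat y)\chi_\vartheta\mid U_s=u].
\]
By \eqref{eq.gain}, its risk is $v-(\delta q(s)/L)\,J^{-D}\sum_uZ_u(\theta_u)$. By \eqref{eq.parity},
$|Z_u(\vartheta)|\le1$. In case (A), \eqref{eq.parity} also gives
$\sum_a|Z_u(a)|\le\max_{j\ge0}jq_+^j=:C_2$. In case (B), $Z_u(+)+Z_u(-)=0$.

A policy that knows $\theta$ can buy $s$, then buy $\theta_u$ in case (A), and predict $1$ or $2$
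according to the sign of $\chi$ if all readings were blank. It achieves $Z_u(\theta_u)\ge q_-$ for every $u$.

Now fix $u$, and let $Z=Z_u(\theta_u)$ for the learned policy. Compare the joint law of $\theta$ and the
sample with a reference law in which the perturbation on $\{U_s=u\}$ is removed. Under the reference law,
$\theta_u$ is independent of the learned policy. Bounding the Kullback--Leibler divergence of each example
by its $\chi^2$ divergence gives
\[
\mathrm{KL}\le n\delta^2J^{-D}\le(q_-^2/16)\log|\Theta| .
\]
In case (B), $Z$ has reference mean zero, so Pinsker's inequality gives $\E Z\le\sqrt{2\,\mathrm{KL}}\le q_-/2$.
In case (A), we have $|\Theta|^Z\le1+|\Theta||Z|$, and the right side has reference mean at most $1+C_2$.
The variational inequality $\E f\le\mathrm{KL}+\log\E_{\rm ref}\,e^f$ with $f=Z\log|\Theta|$ gives
\[
\E Z\le\frac{q_-^2}{16}+\frac{\log(1+C_2)}{\log M_0}\le\frac{q_-}2
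\]
when $M_0$ is large. The excess cost, averaged over $\theta$, is therefore at least
$\delta q(s)q_-/(2L)\ge c\Psi$.
\end{proof}

\subsection{Rates for Small and Large Sensor Sets}
\begin{cor}\label{cor}
Let $\Lambda\ge\Lambda_0$, and let $\mathcal R$ be the minimax expected excess cost over $\cP(\beta,\Lambda)$.
\begin{enumerate}
\item[(i)] For a fixed set of sensors, $\mathcal R$ is of exact order $n^{-\beta/(2\beta+\sum_md_m)}$.
\item[(ii)] If the sensors vary with $n$, then $\mathcal R\to0$ if and only if $\log M=o(n)$.
\item[(iii)] Suppose that all sensors have dimension $d$ and that $q_m=e^{-\lambda}$ for all $m$. If
$M\ge\sqrt{\beta\log(1/\rho)/(\lambda d)}$, then
\[
\mathcal R=\exp\Big(-2\sqrt{\tfrac{\lambda\beta}{d}\log\tfrac1\rho}+O\big(\log(2+\log\tfrac1\rho)\big)\Big).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) is immediate from Theorem~\ref{thm.main}. Part (ii) follows from
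$\sqrt\rho\le\Psi\le\sup_{k\ge0}q_+^k\rho^{\beta/(2\beta+k\bar d)}$. For (iii), put
$y_*=\sqrt{\beta\log(1/\rho)/(\lambda d)}$ and $y=k+2\beta/d$. A set of $k$ sensors has
\[
-\log(q(s)\delta_s)=2\lambda y_*-2\lambda\beta/d+\lambda(y-y_*)^2/y .
\]
The last term is nonnegative, and it is bounded by a constant at $k=\lfloor y_*\rfloor\le M$. Thus
$\log\Psi=-2\lambda y_*+O(1)$, and Theorem~\ref{thm.main} gives the claim.
\end{proof}

The same distributions give evidence that the size of the truncated DAG cannot be avoided. A
statistical query with tolerance $\gamma$ returns the mean of a chosen function $f(X,Y)\in[-1,1]$ up to an
arbitrary error of size at most $\gamma$.

\begin{prop}
Let $1\le k\le M$. Suppose that a deterministic learner makes at most $Q$ statistical queries with
tolerance $\gamma$, and has excess cost below $q_-^k/(8L)$ on every $\cD\in\cP(\beta,\Lambda_0)$. Then
$Q/\gamma^2\ge\binom Mk-2\,(q_-(1-q_+))^{-k}$.
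\end{prop}
\begin{proof}
Take $J=1$, $\delta=1/4$ and $\chi=\zeta_s$ with $|s|=k$. Answer every query by its mean under $\cD_0$.
The functions $\psi(Y)\zeta_s$ are orthogonal in $L^2(\cD_0)$ and have norm at most $1$. By Bessel's
inequality, each answer is invalid for at most $\gamma^{-2}$ sets $s$. For every set for which all answers
are valid, \eqref{eq.gain} forces the output to satisfy $\E_0[\one_\Omega\psi(\hat y)\zeta_s]\ge q_-^k/2$.
By \eqref{eq.parity}, the absolute values of these expectations, over all $s$ of size $k$, sum to at most
$\max_j\binom jkq_+^j\le(1-q_+)^{-k}$. So there are at most $2(q_-(1-q_+))^{-k}$ such sets.
\end{proof}

For $\log n\le M\le n^{O(1)}$, any such learner that reaches the accuracy of Corollary~\ref{cor}(iii)
therefore has $Q/\gamma^2\ge M^{\Omega(\sqrt{\log n})}$. Up to the constant in the exponent, this is the
number of nodes built by Alg.~\ref{alg}.

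\begin{thebibliography}{99}\small
\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems.
\emph{Mathematics of Operations Research}, 16, 1991.
\bibitem{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and
characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem{jin} Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? In \emph{ICML}, 2021.
\bibitem{murphy} S.~A. Murphy. A generalization error for Q-learning. \emph{Journal of Machine Learning
Research}, 6, 2005.
\bibitem{rezvan} R.~Rezvan, V.~Sch\"utz, H.~Wu, L.~Aronsson, and M.~Haghir Chehreghani. Active feature
acquisition with incomplete training data. arXiv:2609.32325, 2026.
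\bibitem{sacks} J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models.
\emph{Annals of Statistics}, 6, 1978.
\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem{aco} M.~Valancius, M.~Lennon, and J.~Oliva. Acquisition conditioned oracle for nongreedy active
feature acquisition. In \emph{ICML}, 2024. arXiv:2302.13960.
\bibitem{wts} J.~Wang, K.~Trapeznikov, and V.~Saligrama. Efficient learning by directed acyclic graph for
resource constrained prediction. In \emph{NIPS}, 2015. arXiv:1510.07609.
\bibitem{yang} Y.~Yang. Minimax nonparametric classification, Part I: Rates of convergence.
\emph{IEEE Transactions on Information Theory}, 45, 1999.
\bibitem{zhao} Y.-Q. Zhao, D.~Zeng, E.~B. Laber, and M.~R. Kosorok. New statistical learning methods for
estimating optimal dynamic treatment regimes. \emph{Journal of the American Statistical Association}, 110, 2015.
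\bibitem{zhou} D.~Zhou, Y.~Zhang, D.~Jin, Y.~Zheng, L.~Tian, and T.~Cai. Cost-optimal sequential testing via
doubly robust Q-learning. arXiv:2604.11165, 2026.
\end{thebibliography}

\end{document}
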